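# The Price of Known Sampling Variances in the Fay-Herriot Model: A Sharp Cube-Root Law for Bounded Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fay-Herriot model treats the direct estimators as unbiased with known variances, although these variances are usually computed from the same samples. We determine how much precision must be given up to make this assumption true. Each of $m$ areas supplies $n$ independent observations from its own unknown distribution, which is bounded in standard units. We assume that $n\to\infty$, that $m\ge n^{a_0}$ for some $a_0>2/3$, and that $\log m=o(n)$. Estimates and variances may be reported by any rule, possibly randomized. The sampling model must hold conditionally on the reported variances, for all areas jointly, up to an error that vanishes in total variation. At a distribution with skewness $\gamma\ne0$, the least relative inflation of the variance of the sample mean is then, to first order,
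$$\left\{\frac{3\gamma^2}{2n}\,\log\frac{m}{n^{2/3}}\right\}^{1/3}.$$
The lower bound is a worst case over a shrinking neighborhood of the distribution, and it holds for the semi-parametric model with arbitrary sampling errors. We attain it by an explicit rule that needs no knowledge of the variances, skewnesses or kurtoses and that also makes the sampling errors normal. To this order, the whole price is paid for known variances, and normality costs nothing more.

*Some key words:* Comparison of Experiments; Estimated Sampling Variances; Semi-Parametric Model; Skewness; Small Area Estimation.

## 1. INTRODUCTION

Fay and Herriot (1979) improved survey estimates for small places by combining them with a regression on area level covariates. Their model has two parts. The linking model $\theta_i=\mathbf x_i'\boldsymbol\beta+v_i$ describes the area means $\theta_1,\dots,\theta_m$. The sampling model $Y_i=\theta_i+e_i$ describes the direct estimators, and takes the $e_i$ to be independent $N(0,D_i)$ with $D_i$ known. The sampling model is meant to be a property of the survey, whatever the population may be. Mean squared prediction error (MSPE) estimators, prediction intervals and recent validation methods rest on it; see Prasad and Rao (1990), Rao and Molina (2015), and Kawano, Parker and Li (2026).

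Normality has been removed in stages. Lahiri and Rao (1995) showed that the Prasad-Rao MSPE estimator stays second-order unbiased for non-normal $v_i$. Chen, Lahiri and Rao (2024) allowed non-normal $e_i$ as well and obtained the necessary correction. Their semi-parametric model keeps $D_i$ known and also treats the sampling kurtosis as known.

In practice $D_i$ is computed from the data, and treating it as known amounts to conditioning on it. For skewed observations, the sample mean and the sample variance have a correlation that does not vanish as the sample grows. Conditioning therefore changes the law of $e_i$. Wang and Fuller (2003) and You and Chapman (2006) allowed for estimated variances but took them to be independent of the direct estimators. McGovern, Fuglstad and Wakefield (2026) studied sampling distributions for design-based variance estimators. Chen, Deb and Ignatiadis (2026) studied nonparametric empirical Bayes methods when normality is approximate and the variances are estimated.

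These papers accept the direct estimators and examine or adjust the analysis. An agency that holds the microdata has more freedom, since it chooses both $Y_i$ and $D_i$. Can it choose them so that the sampling model is true? How much precision does this cost? Is the semi-parametric sampling model cheaper to obtain than the normal one?

We answer these questions for $n$ independent observations per area, bounded in standard units, when $m\ge n^{a_0}$ for some $a_0>2/3$ and $\log m=o(n)$. At skewness $\gamma\ne0$, the least relative inflation of the variance is asymptotically $\{3\gamma^2\log(m/n^{2/3})/(2n)\}^{1/3}$, in the local worst-case sense of Results 1 and 2. The answer is the same for both sampling models. It is much larger than the relative error $n^{-1/2}$ of the usual variance estimator, and it does not involve the kurtosis. It nevertheless tends to zero even when $n$ is only slightly larger in order than $\log m$.

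The problem is related to the comparison of experiments (Le Cam, 1964). The closest constructions known to us are those of Lou, Bresler and Pananjady (2024, 2025), who pass from one specified family to another by correcting a signed kernel. Our Lemma 1 follows that idea. Here the source distribution is unknown, the target variance must itself be chosen from the data, and the aim is its smallest value. We also borrow the pilot sample of Stein (1945), the Poisson estimator of an exponential (see Beskos et al., 2006), and the device of randomizing a statistic before conditioning on it (Tian and Taylor, 2018). The lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

Section 2 states the problem. Section 3 gives the lower bound, and Section 4 constructs a rule that attains it. Section 5 discusses the scope of the results. The proofs are in the Appendix.

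## 2. THE SAMPLING MODEL WITH REPORTED VARIANCES

In area $i$ we observe $y_{i1},\dots,y_{in}$, independent with distribution $P_i$. Different areas are independent. This covers sampling with replacement, where $y_{ik}$ may be the weighted estimate of the area mean obtained from the $k$th draw. Let $\theta_i$, $\sigma_i^2$ and $\gamma_i=E(y_{i1}-\theta_i)^3/\sigma_i^3$ be the mean, variance and skewness of $P_i$. The variance of the sample mean is $V_i=\sigma_i^2/n$.

We use the following regularity conditions, in which $B$ and $a_0>2/3$ are constants:

- (r.1) $\sigma_i>0$ and $|y_{i1}-\theta_i|\le B\sigma_i$ almost surely, $i=1,\dots,m$;
- (r.2) $n\to\infty$, $m\ge n^{a_0}$ and $\log m=o(n)$.

A *release* is any rule, possibly randomized, that maps the $m$ samples to pairs $(Y_i,D_i)$ with $D_i>0$. It may pool the areas, so variance smoothing is included. Write $\mathbf D=(D_1,\dots,D_m)$. For fixed $P_1,\dots,P_m$, consider two properties of a joint law of the $m$ pairs:

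- (N) given $\mathbf D$, the $Y_i$ are independent $N(\theta_i,D_i)$;
- (S) given $\mathbf D$, the $Y_i$ are independent and $E[(Y_i-\theta_i)^2\mid\mathbf D]\le D_i$.

Property (N) is the sampling model of Fay and Herriot. Property (S) is implied by the semi-parametric sampling model with independent errors, whatever the kurtoses. It even permits bias and conservative variances.

Let $\Delta_N$ and $\Delta_S$ be the total variation distances from the law of the release to the sets of laws satisfying (N) and (S). Then $\Delta_S\le\Delta_N$. Finally, put
$$L=\log\frac{m}{n^{2/3}},\qquad \varepsilon_0=\Big(\frac{3L}{2n}\Big)^{1/3},\qquad \varepsilon(\gamma)=|\gamma|^{2/3}\varepsilon_0. \tag{1}$$
Under (r.2), we have $L\to\infty$ and $\varepsilon_0\to0$, and both $\log m$ and $\log n$ are $O(L)$.

## 3. A LOWER BOUND ON THE REPORTED VARIANCES

Let $P$ be a distribution with bounded support, mean $\theta$, variance $\sigma^2>0$ and skewness $\gamma\ne0$. Let $P^{(t)}$ have density proportional to $\exp\{t(y-\theta)/\sigma\}$ with respect to $P$.

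**Result 1:** Assume (r.2) and fix $0<\eta<1$. For every release there are $t_1,\dots,t_m$ with $|t_i|\le4\varepsilon(\gamma)/|\gamma|$ such that, when $P_i=P^{(t_i)}$,
$$\Delta_S\ \ge\ \Pr\Big[D_i\le\{1+(1-\eta)\varepsilon(\gamma)\}V_i\ \text{ for at least }\eta m\text{ areas}\Big]-o(1). \tag{2}$$
The term $o(1)$ does not depend on the release.

The distributions $P^{(t_i)}$ converge uniformly to $P$, and their skewnesses converge to $\gamma$. If $P$ satisfies (r.1) with a constant smaller than $B$, they satisfy (r.1) for large $n$. Thus a release that has $\Delta_S\to0$ throughout this neighborhood cannot improve on $\varepsilon(\gamma)$ throughout it, even for a small fixed fraction of the areas.

The release is allowed to know $P$. The bound therefore applies to binary observations, for which the variance is a known function of the mean.

Result 1 also shows that accurate variance estimates are incompatible with the sampling model. Suppose that $D_i/V_i=1+O_p(n^{-1/2})$ uniformly, as for the usual estimator. Then the worst-case value of $\Delta_S$ tends to one, however the $Y_i$ are chosen.

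## 4. A RELEASE THAT ATTAINS THE BOUND

The construction adds noise with prescribed cumulants. The following lemma supplies such noise, and its proof gives an explicit density.

**Lemma 1:** There are absolute constants $A$ and $C$ with the following property. Let $q\in\{1,2\}$ and let $k\ge1$ be an integer. Let $\Psi$ be holomorphic on the ball $\{z\in\mathbb C^q:|z|\le A\sqrt k\}$ and real at real points, with $\Psi(0)=0$ and $|\Psi|\le k$. Then there is a random vector $Z_\Psi$ in $\mathbb R^q$ such that $E|Z_\Psi|^{10k}\le(C\sqrt k)^{10k}$ and
$$\Big|Ee^{it\cdot Z_\Psi}-e^{-|t|^2/2+\Psi(it)}\Big|\le e^{-k}\big(|t|/\sqrt k\big)^{10k},\qquad t\in\mathbb R^q,\ |t|\le\sqrt k. \tag{3}$$

Each area is treated separately, so we drop the area index. Fix $0<\eta<1$ and put
$$s=\eta\varepsilon_0,\quad N=(1-3s)n,\quad \delta=N^{-1/2},\quad \omega=\log(1/\varepsilon_0),\quad k=\lceil L\omega\rceil,\quad k'=\lfloor c_1L\rfloor .$$
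The small constant $c_1=c_1(B,\eta)$ and a large constant $\Gamma=\Gamma(B)$ are specified in the Appendix.

*Step 1: pilot sample.* Compute the mean $\tilde\theta$, standard deviation $\tilde\sigma$ and skewness $g$ of the first $n_0=\lceil sn\rceil$ observations. If $|g|<1/n$, replace $g$ by $1/n$. Put
$$\rho=g\delta,\qquad \varepsilon=(|g|^{2/3}+\eta)\varepsilon_0 .$$

*Step 2: Poisson sample.* Draw $\nu$ from the Poisson distribution with mean $N$. For $j\le\nu$ let $u_j=(y_{n_0+j}-\tilde\theta)/\tilde\sigma$, and put $T_1=\delta\sum u_j$ and $T_2=\delta\sum u_j^2$.

*Step 3: noise.* For complex $\alpha,\beta$, write $\tilde\beta=\beta+\delta\alpha^2/2$ and define
$$M(\alpha,\beta)=\exp\Big\{\frac{s\alpha^2}2+g\alpha\tilde\beta+\frac{\Gamma\tilde\beta^2}2-\frac{\rho\alpha^3}3\Big\}\prod_{j\le\nu}\big(1+\delta\alpha u_j+\delta\tilde\beta u_j^2\big). \tag{4}$$
With $z=(\alpha\sqrt{s/2},\ \beta\sqrt{\Gamma/2})$, put
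$$\Psi(z)=\log M(\alpha,\beta)-\alpha T_1-\beta T_2-\frac{s\alpha^2}2-\frac{\Gamma\beta^2}2 .$$
Draw $Z_\Psi$ from Lemma 1 with index $k$. Draw a scalar $Z_{\Psi_0}$ from Lemma 1 with index $k'$ and $\Psi_0(z)=\rho z^3/(6s^{3/2})$. Draw a standard bivariate normal vector $Z$. The three draws are independent given the data. Set
$$S_1=T_1+\sqrt{s/2}\,(Z_\Psi+Z)_1+\sqrt s\,Z_{\Psi_0},\qquad S_2=T_2+\sqrt{\Gamma/2}\,(Z_\Psi+Z)_2 .$$

*Step 4: report.* Draw $\zeta$, independently of Steps 2 and 3, from the density $h\propto e^{-J}$, where
$$J(\zeta)=\begin{cases}\dfrac{(\zeta-\varepsilon)^2(\zeta+2\varepsilon)}{6\rho^2},&\zeta\ge-\varepsilon,\\[3mm] \dfrac{2\varepsilon^3}{3\rho^2}+\dfrac{\varepsilon(\zeta+\varepsilon)^2}{2\rho^2},&\zeta<-\varepsilon .\end{cases} \tag{5}$$
Report
$$Y=\tilde\theta+\tilde\sigma\delta\{S_1-\rho J'(\zeta)\},\qquad D=\tilde\sigma^2\delta^2(\delta S_2+2s+\zeta). \tag{6}$$
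Report $(\tilde\theta,1)$ instead if $\tilde\sigma=0$, if $\nu>n-n_0$, if a hypothesis of Lemma 1 fails, or if $D\le0$.

**Result 2:** Assume (r.2), fix $B$ and $\eta$, and apply (6) independently in every area. There is a constant $c>0$ such that, uniformly over all $P_1,\dots,P_m$ satisfying (r.1),

(i) $\Delta_N=O(m^{-c})$;

(ii) $\max_i\Pr\big[\,|D_i/V_i-1-\varepsilon(\gamma_i)|>7\eta\varepsilon_0\big]\to0$.

Since $\eta$ is arbitrary and $\Delta_S\le\Delta_N$, Results 1 and 2 identify $\varepsilon(\gamma)$ as the least inflation for both sampling models when $\gamma\ne0$.

The cubic in (5) determines the constant. Let $h_*$ be the entire function that agrees with $h$ on $[-\varepsilon,\infty)$. On this half-line $J''=\zeta/\rho^2$ and $J'''=1/\rho^2$, so Taylor's formula gives the exact identity
$$h(\zeta)\exp\Big\{-\alpha\rho J'(\zeta)-\frac{\alpha^2\zeta}2-\frac{\rho\alpha^3}6\Big\}=h_*(\zeta+\rho\alpha),\qquad \zeta\ge-\varepsilon,\ \alpha\in\mathbb C. \tag{7}$$
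The translation by $\rho\alpha$ cancels the effect of the covariance between $S_1$ and $S_2$. The identity fails only for $\zeta<-\varepsilon$, which has probability about $\exp\{-2n\varepsilon^3/(3g^2)\}$. On that event the conditional density of $Y$ has a relative error of roughly $\varepsilon$. Apart from factors of lower order, these errors are undetectable in $m$ areas when
$$m\varepsilon^2\exp\{-2n\varepsilon^3/(3g^2)\}\to0 .$$
This balance leads to (1).

Result 2 extends to the two-level model.

**Corollary:** Assume (r.2). Suppose that $y_{ik}=\mathbf x_i'\boldsymbol\beta+v_i+r_{ik}$, where the $r_{ik}$ are independent of one another and of the $v_i$. Suppose that within each area the $r_{ik}$ have a common distribution with mean zero satisfying (r.1). Then the joint law of $(\theta_i,Y_i,D_i)$, $i=1,\dots,m$, is within $O(m^{-c})$ in total variation of a law with the following properties: $\mathbf D$ is independent of the random effects, and given both, the sampling errors are independent $N(0,D_i)$.

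Indeed, adding a constant to the observations of an area adds it to $Y_i$ and leaves $D_i$ unchanged. It is therefore enough to apply Result 2 to the $r_{ik}$. In particular, a coverage probability or test level that holds for all $\mathbf D$ under the Fay-Herriot model, with the given law of the $v_i$, holds for the release up to $O(m^{-c})$.

## 5. DISCUSSION

In the MSPE expansion of Chen, Lahiri and Rao (2024), the sampling kurtosis matters and the skewness does not. For the assumption of known variances the roles are reversed. Once that assumption has been paid for, the sampling errors can be made normal at no further first-order cost.

The price decreases slowly with $n$. For a proportion $p$ we have $\gamma^2=(1-2p)^2/\{p(1-p)\}$. With $p=0.2$, $n=200$ and $m=3000$, formula (1) gives about $0.42$. This is only the leading term of an asymptotic result. We have not studied the release numerically, and its constants were chosen for the proof.

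Result 1 concerns a sampling model that must hold for every population in a neighborhood. A correct model for the variances, or strong reliance on the linking model, restricts the populations and may lower the price. Result 2 controls probabilities, and does not by itself transfer statements about MSPE bias of order $o(m^{-1})$. For $\gamma=0$ we obtain only that an arbitrarily small multiple of $\varepsilon_0$ suffices. Bounded area sample sizes, unbounded observations and sampling without replacement are not covered.

## APPENDIX

We write $\phi_d$ for the $N(0,d)$ density. The letters $c$ and $C$ denote positive constants that may change from line to line. In the proofs of Results 1 and 2, inequalities are asserted for all large $n$.

### *Proof of Result 1*

We may take $\theta=0$ and $\sigma=1$. Let
$$\Lambda(t)=\log\int e^{ty}dP(y)=t^2/2+\gamma t^3/6+O(t^4).$$
Then $P^{(t)}$ has mean $\theta(t)=\Lambda'(t)$ and variance $\Lambda''(t)$. In this proof put
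$$a=\eta/9,\quad \varepsilon=(1-a)\varepsilon(\gamma),\quad H=\frac{n\varepsilon^3}{\gamma^2}=\frac32(1-a)^3L,\quad d=1+(1-3a)\varepsilon,$$
and write $t=x\varepsilon/\gamma$ with $0\le x\le4$.

**A weight function and a prior.** Define
$$f(t)=x^2(4-x)^2\exp\{n(1+\varepsilon)t^2/2-n\Lambda(t)\}.$$
The exponent equals $H\{x^2/2-x^3/6+o(1)\}$, uniformly in $x$. Differentiating with respect to $t$ gives
$$\Lambda''+\frac{(\log f)''}{n}=1+\varepsilon-r,\qquad r=\frac{2\varepsilon}H\big\{x^{-2}+(4-x)^{-2}\big\}. \tag{A.1}$$

Let $\lambda$ be the mixture of the uniform densities on $[2a,3a]$ and $[0,4]$, with weights $1-\eta/2$ and $\eta/2$. Put $W=f/\lambda$. The function $x^2/2-x^3/6$ increases on $[0,2]$, has maximum $2/3$ on $[0,4]$, and is negative for $x>3$. Hence
$$W_{\max}\le e^{(1-a)L},\qquad W\ge e^{3a^2H/2}\ \text{ on }[2a,3a],\qquad W(r-a\varepsilon)\le\varepsilon e^{a^2H}. \tag{A.2}$$
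For the last inequality, note that $r\le a\varepsilon$ on $[a,4-a]$. On the two remaining intervals, $Wr\le(C\varepsilon/H)\exp[H\{a^2/2+o(1)\}]$.

Draw $x_1,\dots,x_m$ independently from $\lambda$, and let $P_i=P^{(t_i)}$.

**A posterior inequality.** Consider one area, with sample mean $\bar y$. Let $E_f$ denote expectation under the density proportional to $f(t)\exp\{nt\bar y-n\Lambda(t)\}$. Put $G=n\theta(t)-n\bar y-(\log f)'$. Both $f$ and $fG$ vanish at the endpoints. For every real $y$, integration by parts therefore gives
$$E_f[(\theta-y)G]=E_f\Lambda'',\qquad E_fG^2=E_f[n\Lambda''-(\log f)''].$$
Since $n(\theta-y)^2\ge2(\theta-y)G-G^2/n$, equation (A.1) yields $E_f[n(\theta-y)^2]\ge E_f[1+\varepsilon-r]$.

The density defining $E_f$ is proportional to $W$ times the posterior density. Also $1+\varepsilon-d-a\varepsilon=2a\varepsilon$. By (A.2),
$$E\big[W\{n(\theta-y)^2-d-a\varepsilon\}\mid\bar y\big]\ge a\varepsilon E[W\mid\bar y]-\varepsilon e^{a^2H}. \tag{A.3}$$

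**A test.** Let $\ell_0=C_0\log m$, with $C_0$ large. Define
$$\ell_i=\min\{n(Y_i-\theta_i)^2,\ell_0\},\qquad I_i=1\{nD_i\le d\},$$
$$Z=\sum_iW_iI_i,\qquad T=\sum_iW_iI_i(\ell_i-d-a\varepsilon),\qquad Z_0=\frac{\eta m}3e^{3a^2H/2}.$$
For fixed $t_1,\dots,t_m$, the set $\mathcal A=\{Z\ge Z_0,\ T\ge-a\varepsilon Z/2\}$ is an event determined by the release. Since $\varepsilon^2Z_0\ge c\,mn^{-2/3}=ce^L$,
$$b_n:=\frac{\ell_0^2W_{\max}}{a^2\varepsilon^2Z_0}\le CL^2e^{-aL}\to0 .$$

Under any law satisfying (S), we have $E(T\mid\mathbf D)\le-a\varepsilon Z$ and $\operatorname{var}(T\mid\mathbf D)\le\ell_0^2W_{\max}Z$. By Chebyshev's inequality, such a law gives $\mathcal A$ probability at most $4b_n$. Thus, for every $t_1,\dots,t_m$,
$$\Delta_S\ge\Pr(\mathcal A)-4b_n. \tag{A.4}$$

**The test under the actual law.** Let $\mathcal D$ consist of all the samples and the release. Given $\mathcal D$, the $t_i$ are independent and have their posterior laws given $\bar y_i$.

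Put $w=\{\ell_0/(4n)\}^{1/2}$, and let $\tilde Y_i$ be the point of $[\bar y_i-w,\bar y_i+w]$ nearest to $Y_i$. If $\theta_i$ lies in this interval, then $n(\tilde Y_i-\theta_i)^2\le\ell_i$. In all cases $n(\tilde Y_i-\theta_i)^2\le Cn$. Apply (A.3) with $y=\tilde Y_i$, and write $\bar Z=E(Z\mid\mathcal D)$. This gives
$$E(T\mid\mathcal D)\ge a\varepsilon\bar Z-m\varepsilon e^{a^2H}-Q,\qquad Q=CnW_{\max}\sum_i\Pr(|\theta_i-\bar y_i|>w\mid\bar y_i).$$
Hoeffding's inequality gives $EQ\le Cnm^2e^{-c\ell_0}$, which tends to zero for large $C_0$.

On the event $Q\le1$, we have $E(T\mid\mathcal D)\ge a\varepsilon(\bar Z-Z_0/4)$. Moreover, $\operatorname{var}(T\mid\mathcal D)\le\ell_0^2W_{\max}\bar Z$. On this event, therefore,
$$\Pr(T<-a\varepsilon Z_0/2\mid\mathcal D)\le\frac{\ell_0^2W_{\max}\bar Z}{a^2\varepsilon^2(\bar Z+Z_0/4)^2}\le b_n. \tag{A.5}$$

Let $\mathcal F$ be the event in (2). With probability tending to one, at most $2\eta m/3$ of the $x_i$ fall outside $[2a,3a]$. For $x_i\in[2a,3a]$ we have $nV_i\le1+4a\varepsilon$. Also $(1-\eta)\varepsilon(\gamma)\le(1-8a)\varepsilon$. Such an area has $I_i=1$ whenever it satisfies the inequality in (2). By (A.2), $\mathcal F$ then implies $Z\ge Z_0$.

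Together with (A.5), this shows that $\Pr(\mathcal F\setminus\mathcal A)=o(1)$ on average over the prior, uniformly in the release. The same bound holds for some fixed $t_1,\dots,t_m$. Now (2) follows from (A.4). ∎

### *Proof of Lemma 1*

The constants $c$ and $C$ in this proof do not depend on $A$. Put $r=A\sqrt k$ and $K=10k$. Let $F$ be the Taylor polynomial of $e^\Psi$ of total degree $K$.

By Cauchy's inequality, the homogeneous term of degree $j$ in $e^\Psi$ has modulus at most $e^k(|z|/r)^j$. Hence
$$|F(z)|\le e^{4k}\max(1,|z|/r)^K\le e^{4k+5k|z|^2/r^2},\qquad z\in\mathbb C^q. \tag{A.6}$$
For $|z|\le r/2$ we also have $|F-e^\Psi|\le e^k2^{-K}\le|e^\Psi|/2$. So $\Phi=\log F$ is holomorphic there and real at real points, with $|\Phi|\le2k$. On $|z|\le r/4$, its first derivatives are bounded by $Cr/A^2$ and its second derivatives by $C/A^2$.

Let $Z$ be standard normal in $\mathbb R^q$, with density $\phi$, and put $p(y)=EF(y+iZ)$. This is a real polynomial, and
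$$\int e^{z\cdot y}p(y)\phi(y)\,dy=F(z)e^{z\cdot z/2}.$$

**Positivity near the origin.** Let $y$ be real with $|y|\le r/16$. For large $A$, the map $x\mapsto-\nabla\Phi(y+x)$ is a contraction of the real ball $|x|\le r/16$. Let $x$ be its fixed point. Shifting the contour of the Gaussian integral gives
$$p(y)=e^{|x|^2/2}F(y+x)\,EQ(Z),\qquad Q(t)=\frac{F(y+x+it)e^{ix\cdot t}}{F(y+x)} .$$
For $|t|\le r/8$, the linear term of $\log Q$ vanishes, so $|\log Q(t)|\le C|t|^2/A^2$. For $|t|>r/8$, we have $1\le k\le64|t|^2/A^2$, and (A.6) gives $|Q(t)|+2\le e^{C|t|^2/A^2}$.

In both cases $|Q(t)-1|\le e^{C|t|^2/A^2}-1$. For large $A$, this gives $EQ(Z)\ge1/2$, and so $p(y)\ge e^{-3k}$.

**Repairing the tails.** For $|y|>r/16$, (A.6) and Minkowski's inequality give $|p(y)|\le(C|y|/r)^K$.

Let $He_{2K}$ be the monic Hermite polynomial for the standard normal law. It is even. Its zeros have squares at most $8K$, since they are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{2K-1}$. Thus $He_{2K}(u)\ge-(8K)^K$ for all real $u$, and $He_{2K}(u)\ge(u^2/2)^K$ for $u^2\ge16K$. Put
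$$b(y)=e^{-4k}(8K)^{-K}\sum_{j\le q}He_{2K}(y_j).$$
Then $b\ge-e^{-3k}$ everywhere. For $|y|>r/16$ and large $A$,
$$b(y)\ge(c|y|^2/k)^K\ge(cA^2|y|/r)^K\ge|p(y)| .$$
So $(p+b)\phi\ge0$.

The polynomial $b$ is orthogonal under $\phi$ to all polynomials of degree at most $K$. Therefore $(p+b)\phi$ is a probability density. Its moments up to order $K$ are the derivatives at zero of $M_0(z)=\exp\{z\cdot z/2+\Psi(z)\}$. Let $Z_\Psi$ have this density.

**The two bounds.** We have $|M_0|\le e^{3k}$ on $|z|\le2\sqrt k$. For a real unit vector $u$, Cauchy's inequality gives
$$E(u\cdot Z_\Psi)^K\le K!\,e^{3k}(2\sqrt k)^{-K},$$
which proves the moment bound. Now expand both terms in (3) to degree $K-1$. The two polynomials agree. For $|t|\le\sqrt k$, the remainders total at most $3e^{3k}\{|t|/(2\sqrt k)\}^K$. This proves (3). ∎

### *Proof of Result 2*

Put $R=\sqrt k$. Constants may depend on $B$, $\eta$ and $a_0$. Call a quantity *negligible* if it is $O(e^{-cR^2})$ uniformly, and write $\approx$ for equality up to a negligible term. Since $R^2/L\to\infty$, a negligible quantity stays negligible after multiplication by any fixed power of $m$ or $n$. We shall often use
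$$\delta^2R^2=O(\varepsilon_0^3\omega). \tag{A.7}$$

**(a) The pilot sample.** Let $\mu_l=E(u_1^l\mid\text{pilot})$. Apply Hoeffding's inequality to the first three powers of $(y-\theta)/\sigma$. Outside an event of probability $C\exp(-cn_0\varepsilon_0^{4/3})$, which is negligible,
$$|\mu_1|,\quad|\mu_2-1|,\quad|\mu_3-\gamma|,\quad|g-\gamma|\ \le\ \varepsilon_0^{2/3}.$$
We condition on such a pilot until part (h). Then $|u_j|\le2B$ and $1/n\le|g|\le B+1$. Also $\varepsilon$ has the order of $\varepsilon_0$, $\delta R=o(\varepsilon)$, and $\varepsilon^3\ge\rho^2L$.

We take $\Gamma\ge8\{1+(B+1)^2\}+2(2B)^4$, so that $\Gamma\ge8(1+g^2)$ and $\Gamma\ge2\mu_4$.

**(b) Lemma 1 applies.** For the analysis, extend the $u_j$ to an infinite independent sequence. Put $\hat\mu_3=N^{-1}\sum_{j\le\nu}u_j^3$ and
$$\mathcal G=\{\nu\le n-n_0,\ |\hat\mu_3-\mu_3|\le\varepsilon_0^{2/3}\}.$$
Bernstein's inequality for compound Poisson sums gives $\Pr(\mathcal G^c)\le Ce^{-cn\varepsilon_0^2}$, which is negligible.

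For complex $x,x'$ of modulus at most $1/4$,
$$\log(1+x+x^2/2+x')=x+x'-x^3/6-xx'+O(|x|^4+|x'|^2).$$
On $|z|\le AR$ we have $|\alpha|\le AR\sqrt{2/s}$ and $|\beta|\le AR\sqrt{2/\Gamma}$. By (A.7), $\delta|\alpha|=O(\varepsilon_0\sqrt\omega)$ and $\delta|\beta|\to0$. Take $x=\delta\alpha u_j$ and $x'=\delta\beta u_j^2$. On $\mathcal G$, where $\nu\le2N$, we obtain
$$\Psi=(g-\hat\mu_3)\Big(\alpha\beta+\frac{\delta\alpha^3}6\Big)+\frac{\Gamma\delta\alpha^2\beta}2+\frac{\Gamma\delta^2\alpha^4}8+O\big\{B^4(\delta^2|\alpha|^4+|\beta|^2)\big\},$$
with an absolute constant in the last term. Consequently, with $C$ absolute,
$$\frac{|\Psi|}{R^2}\le\frac{CA^2B^4}\Gamma+O\big\{\varepsilon_0^{2/3}(\varepsilon_0^{-1/2}+\sqrt\omega)+\sqrt{\varepsilon_0\omega}\big\}.$$
This is at most one if also $\Gamma\ge2CA^2B^4$.

The hypothesis on $\Psi_0$ holds if $k'\le36s^3/(A^6\rho^2)$. Since $s^3/\rho^2\ge\eta^3L/(B+1)^2$, we may take $c_1=\eta^3/\{A^6(B+1)^2\}$.

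On $\mathcal G^c$, define $S_1$ and $S_2$ with $Z_\Psi=0$. This changes the law of the release by a negligible amount.

**(c) The joint density of $S_1$ and $S_2$.** Let $\chi(t,w)$ be the characteristic function of $(S_1-\sqrt sZ_{\Psi_0},S_2)$. The normal component $Z$ gives
$$|\chi(t,w)|\le e^{-(st^2+\Gamma w^2)/4}.$$
Its integral outside the ellipse $\mathcal E=\{st^2+\Gamma w^2\le2R^2\}$ is therefore negligible. On $\mathcal E$, (3) gives $\chi(t,w)\approx E[M(it,iw)1_{\mathcal G}]$.

We now use the Poisson formula $E\prod_{j\le\nu}\{1+a(u_j)\}=\exp\{NEa(u_1)\}$. It gives
$$\log E|M(it,iw)|^2=-st^2+2(\mu_3-g)tw-(\Gamma-\mu_4)w^2+(\Gamma+\mu_4)\delta^2t^4/4 .$$
This is at most zero on $\mathcal E$, because $|\mu_3-g|=o(\sqrt s)$ and $\delta^2t^2=o(s)$ there. By the Cauchy-Schwarz inequality, removing $1_{\mathcal G}$ costs at most $\Pr(\mathcal G^c)^{1/2}$. Thus on $\mathcal E$, with $\alpha=it$ and $\beta=iw$,
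$$\chi(t,w)\approx\exp\Big\{\sqrt N(\alpha\mu_1+\tilde\beta\mu_2)+\frac{s\alpha^2}2+g\alpha\tilde\beta+\frac{\Gamma\tilde\beta^2}2-\frac{\rho\alpha^3}3\Big\}. \tag{A.8}$$
For $st^2\le2R^2$ and all real $w$, the right side has modulus at most $\exp(-t^2/4-\Gamma w^2/4)$. In the Fourier inversion we may therefore replace $\mathcal E$ by the strip $|t|\le R$.

For $|t|\le R$, the characteristic function of $\sqrt sZ_{\Psi_0}$ differs from $\exp(s\alpha^2/2+\rho\alpha^3/6)$ by at most
$$(sR^2/k')^{5k'}\le(C\varepsilon_0\omega)^{5k'}\le e^{-cL\omega},$$
which is negligible.

Put $X=S_1-\sqrt N\mu_1$ and $U=S_2-\sqrt N\mu_2$. We invert in $w$ by means of
$$\int e^{\beta u}e^{\delta\alpha^2u/2}\phi_\Gamma(u-g\alpha)\,du=e^{g\alpha\tilde\beta+\Gamma\tilde\beta^2/2}.$$
The density $p$ of $(X,U)$ then satisfies, uniformly in $(x,u)$ and with $\alpha=it$,
$$p(x,u)\approx\frac{1\{|u|\le R\}}{2\pi}\int_{-R}^R\exp\Big\{-\alpha x+\frac{\alpha^2}2(\mu_2+2s+\delta u)-\frac{\rho\alpha^3}6\Big\}\phi_\Gamma(u-g\alpha)\,dt. \tag{A.9}$$
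The indicator may be inserted because the integrand has modulus at most $\phi_\Gamma(u)e^{\delta R^2|u|/2}$, and $\delta R\to0$.

Taking $t=0$ in (A.8) shows that the density of $U$ is $\approx\phi_\Gamma$. Hence $\Pr(|U|>R)$ is negligible. So is $\Pr(|X|>R/8)$. For the latter, use Bernstein's inequality for $T_1$, the normal tail for $Z$, and the moment bound of Lemma 1 for the other two terms. That moment bound gives tail probabilities at most $(C\sqrt s)^{10k}$ and $(C\sqrt s)^{10k'}$.

**(d) The variable $\zeta$.** The function $J$ is continuously differentiable and decreases on $(-\infty,\varepsilon]$. From (5),
$$J(\zeta)\ge\frac{\varepsilon(\zeta-\varepsilon)^2}{8\rho^2},\qquad \rho^2J'(\zeta)^2\le2(|\zeta|+\varepsilon)J(\zeta). \tag{A.10}$$
Also $J(\zeta)\le\varepsilon(\zeta-\varepsilon)^2/\rho^2$ on $[0,2\varepsilon]$. Comparison with normal integrals gives $\sup h\le Cn^{3/2}$, and $Ee^{bJ(\zeta)}\le C_b$ for each $b<1$. Hence
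$$\Pr\{J(\zeta)\ge x\}\le C_be^{-bx},\qquad 0<b<1. \tag{A.11}$$
On $\{J(\zeta)\le R^2\}$, (A.10) gives $|\zeta|\le C\varepsilon\sqrt\omega$ and $|\rho J'(\zeta)|=o(R)$.

Define
$$e=X-\rho J'(\zeta),\qquad \xi=\delta U+\zeta,\qquad d=\mu_2+2s+\xi .$$
Then (6) reads $Y-\theta=\tilde\sigma\delta e$ and $D=\tilde\sigma^2\delta^2d$. Except with negligible probability, $(e,\xi)$ lies in the rectangle
$$\mathcal R=\{|e|\le R/4,\ |\xi|\le\varepsilon\omega\},$$
on which $d=1+o(1)$.

Let $\pi_0=\Pr(\xi<-\varepsilon+\delta R)$. Up to a negligible term, $\pi_0\le\Pr\{J(\zeta)\ge J(-\varepsilon+2\delta R)\}$. Moreover,
$$J(-\varepsilon+2\delta R)=\{1-o(1)\}\frac{2\varepsilon^3}{3\rho^2}=\{1-o(1)\}\big(1+\eta|g|^{-2/3}\big)^3L .$$
By (A.11), there are constants $c_2>0$ and $g_*>0$ such that
$$\pi_0\le Ce^{-(1+c_2)L}\ \text{ always},\qquad \pi_0\le Cm^{-2}\ \text{ if }|g|<g_* . \tag{A.12}$$

The density of $(e,\xi)$ is $f(e,\xi)=\int h(\zeta)\,p(e+\rho J'(\zeta),u)\,du$, where $\zeta=\xi-\delta u$. Since $\int h(\xi-\delta u)\,du=1/\delta$, (A.9) yields
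$$f(e,\xi)\approx\frac1{2\pi}\int_{-R}^R\exp(-\alpha e+\alpha^2d/2)\,G(\alpha,\xi)\,dt, \tag{A.13}$$
where $\alpha=it$ and
$$G(\alpha,\xi)=\int_{-R}^R\phi_\Gamma(u-g\alpha)\,h(\zeta)\exp\Big\{-\alpha\rho J'(\zeta)-\frac{\alpha^2\zeta}2-\frac{\rho\alpha^3}6\Big\}du. \tag{A.14}$$

**(e) The part of $\mathcal R$ with $\xi\ge-\varepsilon+\delta R$.** Here $\zeta\ge-\varepsilon$ throughout (A.14). By (7) and $\rho=g\delta$, the integrand equals $F(u-g\alpha)$, where
$$F(z)=\phi_\Gamma(z)\,h_*(\xi-\delta z)$$
is entire. By Cauchy's theorem, $G(it,\xi)-G(0,\xi)$ consists of integrals of $F$ over the two segments $z=\pm R-igt'$, with $t'$ between $0$ and $t$. On these segments (7) gives
$$|F(z)|\le\phi_\Gamma(R)\,(\sup h)\exp\{(g^2/\Gamma+2\varepsilon\omega)t^2/2\}\le\phi_\Gamma(R)\,(\sup h)\exp(dt^2/2).$$
Their contribution to (A.13) is negligible. Therefore
$$f(e,\xi)\approx G(0,\xi)\,\phi_d(e). \tag{A.15}$$

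**(f) The part of $\mathcal R$ with $\xi<-\varepsilon+\delta R$.** Put $\tau=\varepsilon_0R^4$. In this part assume that $\tau\le1$ and $|g|\ge g_*$.

Let $\lambda=\delta J'(\xi)$. Since $|J'(\xi)|\le\varepsilon^2\omega/\rho^2$, we have $\lambda^2=O(\varepsilon_0L\omega^2)=o(1)$. Between $\xi$ and $\zeta$, the function $J'$ has Lipschitz constant at most $2\varepsilon\omega/\rho^2$.

Put $u'=u-\Gamma\lambda$ and $h_1(\xi)=h(\xi)\exp(\Gamma\lambda^2/2)$. The integrand in (A.14) equals $h_1(\xi)\,\phi_\Gamma(u'-g\alpha)\exp(\Theta)$, where
$$\Theta=-\{J(\zeta)-J(\xi)+\delta uJ'(\xi)\}-\alpha\rho\{J'(\zeta)-J'(\xi)\}-\frac{\alpha^2\zeta}2-\frac{\rho\alpha^3}6 .$$
This is a polynomial in $\alpha$. For $|u|\le R$ and complex $|\alpha|\le2R$, each of its four terms is $O(\varepsilon\omega R^2)=o(\tau)$. Hence $|\exp(\Theta)-1|\le\tau/2$.

Fix $u$ and integrate over $t$ first. With $d'=d-g^2/\Gamma\ge3/4$ and $e'=e-gu'/\Gamma$,
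$$\exp(-\alpha e+\alpha^2d/2)\,\phi_\Gamma(u'-g\alpha)=\phi_\Gamma(u')\exp(-\alpha e'+\alpha^2d'/2). \tag{A.16}$$
Move the segment of integration to $\operatorname{Re}\alpha=e'/d'$, noting that $|e'/d'|\le R$. On the two connecting segments, (A.16) has modulus at most $\exp(-d'R^2/2)$.

On the new segment (A.16) is positive, and its integral divided by $2\pi$ is $\approx\phi_\Gamma(u')\phi_{d'}(e')$. The factor $\exp(\Theta)$ changes this integral by a relative amount at most $\tau/2$. Finally, $\int_{-R}^R\phi_\Gamma(u')\phi_{d'}(e')\,du\approx\phi_d(e)$. Thus
$$f(e,\xi)\approx h_1(\xi)\,\phi_d(e)\,\{1+r(e,\xi)\},\qquad |r|\le\tau/2. \tag{A.17}$$

**(g) The Hellinger distance for one area.** Define $f_0(e,\xi)=h_0(\xi)\phi_d(e)$ as follows. In the range of $\xi$ in part (e), take $h_0=G(0,\cdot)$. In the range in part (f), take $h_0=h_1$ if $\tau\le1$ and $|g|\ge g_*$. In all other cases take $f_0=0$.

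Both $f$ and $f_0$ have negligible mass outside $\mathcal R$. If $\tau\le1$ and $|g|\ge g_*$, then (A.15) and (A.17) bound $\int(\sqrt f-\sqrt{f_0})^2$ by $C\tau^2\pi_0$ plus a negligible term. Otherwise, (A.15) bounds it by $\pi_0$ plus a negligible term.

We have $\omega=O(L)$, and so $\tau^2\le Cn^{-2/3}L^9$. In all cases, (A.12) now gives
$$\int(\sqrt f-\sqrt{f_0})^2\le C\tau^2\exp\{-(1+c_2)L\}+Cm^{-2}\le\frac{CL^9\exp(-c_2L)}m+\frac C{m^2}\le Cm^{-1-c}. \tag{A.18}$$
Normalizing $f_0$ at most doubles the Hellinger distance. Under the normalized law, $Y$ given $D$ is $N(\theta,D)$.

**(h) Conclusion.** Average over the pilot. The squared Hellinger distance is jointly convex, and a mixture of laws under which $Y$ given $D$ is $N(\theta,D)$ has the same property. The pilots excluded in part (a) have negligible probability. So the bound (A.18) also holds unconditionally for the law of $(Y,D)$.

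The squared Hellinger distance is subadditive over independent areas, and total variation distance is at most Hellinger distance. Hence $\Delta_N^2\le Cm^{-c}$, which proves (i).

For (ii), (A.10), (A.11) and $\varepsilon^3\ge\rho^2L$ give $\zeta=\varepsilon\{1+O_p(L^{-1/2})\}$. It follows that $\xi=\varepsilon+o_p(\varepsilon_0)$. For the pilots of part (a),
$$\tilde\sigma^2\mu_2=\sigma^2+(\theta-\tilde\theta)^2=\sigma^2\{1+O(\varepsilon_0^{4/3})\},\qquad \varepsilon=\varepsilon(\gamma)+\eta\varepsilon_0+o(\varepsilon_0).$$
Therefore, uniformly under (r.1),
$$\frac DV=\frac nN\,\frac{\tilde\sigma^2}{\sigma^2}\,(\mu_2+2s+\xi)=1+\varepsilon(\gamma)+6\eta\varepsilon_0+o_p(\varepsilon_0).$$
This proves (ii). ∎

## REFERENCES

Beskos, A., O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society, Series B 68*, 333–382.

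Chen, J., N. Deb, and N. Ignatiadis (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.

Chen, S., P. Lahiri, and J. N. K. Rao (2024). Mean squared prediction error estimators of EBLUP of a small area mean under a semi-parametric Fay-Herriot model. arXiv:2409.16409.

Fay, R. E. and R. A. Herriot (1979). Estimates of income for small places: an application of James-Stein procedures to census data. *Journal of the American Statistical Association 74*, 269–277.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli 1*, 59–79.

Kawano, S., P. A. Parker, and Z. R. Li (2026). On data thinning for model validation in small area estimation. arXiv:2604.04141.

Lahiri, P. and J. N. K. Rao (1995). Robust estimation of mean squared error of small area estimators. *Journal of the American Statistical Association 90*, 758–766.

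Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics 35*, 1419–1455.

Lou, M., G. Bresler, and A. Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Lou, M., G. Bresler, and A. Pananjady (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

McGovern, A., G.-A. Fuglstad, and J. Wakefield (2026). Sampling distributions for complex design variance estimators in a Fay-Herriot model. arXiv:2604.23029.

Prasad, N. G. N. and J. N. K. Rao (1990). The estimation of the mean squared error of small-area estimators. *Journal of the American Statistical Association 85*, 163–171.

Rao, J. N. K. and I. Molina (2015). *Small Area Estimation* (2nd ed.). Wiley.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics 16*, 243–258.

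Tian, X. and J. Taylor (2018). Selective inference with a randomized response. *Annals of Statistics 46*, 679–710.

Wang, J. and W. A. Fuller (2003). The mean squared error of small area predictors constructed with estimated area variances. *Journal of the American Statistical Association 98*, 716–723.

You, Y. and B. Chapman (2006). Small area estimation using area level models and estimated sampling variances. *Survey Methodology 32*, 97–103.
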